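\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{condition}{Condition}
\newtheorem{remark}{Remark}[section]

\newcommand{\KL}[2]{D(#1\,\|\,#2)}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\lip}{\operatorname{lip}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\LOCAL}{\textsf{LOCAL}}
\newcommand{\tO}{\widetilde{O}}

\title{Distributed Metropolis Sampler beyond Linear Speedup}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
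\maketitle

\begin{abstract}
Under a Lipschitz condition, $N$ steps of a single-site Metropolis chain on $n$ variables can be simulated in $O(N/n+\log n)$ rounds of communication. This linear speedup is usually regarded as optimal. We show that for reversible chains it is optimal only far from equilibrium, and we determine the true round complexity in the \LOCAL{} model.

Take any reversible single-site dynamics with Lipschitz constant $C$, on any graph, and any initial distribution with relative entropy $F$ from equilibrium. We simulate the entire trajectory up to continuous time $T$ (about $nT$ steps), to any constant total variation error, in
\[
\tO\left(\min\left\{CT,\ \sqrt{CT(1+F)}\right\}+1\right)
\]
rounds, and we prove a lower bound that matches in $C$, $T$ and $F$. From a warm start, $\tO(\sqrt{CT}+1)$ rounds suffice even for inverse polynomial error. We assume no mixing, monotonicity or decay of correlation, and $C$ can always be taken to be the maximum degree.

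The main new ingredient is a diffusive light cone that holds in total variation for the whole trajectory of an arbitrarily large region. We prove it by \emph{slowing down a moving window} of nodes and paying for the slowdown with entropy.
\end{abstract}

\tableofcontents

\section{Introduction}

A graphical model on a graph $G=(V,E)$ with $n$ nodes is a distribution $\mu$ over $\Omega=[q]^V$ specified by local constraints. The standard way to explore it is a \emph{single-site dynamics}. In continuous time, this is the following process $(Y_t)_{t\ge0}$:
\begin{itemize}
\item every node carries its own Poisson clock of rate one;
\item when the clock of $v$ rings in configuration $x$, the spin of $v$ is redrawn from a distribution $P_v^x$ on $[q]$, which depends only on the spins of $x$ in the inclusive neighborhood $N_v^+$.
\end{itemize}
Running for time $T$ amounts to $\mathrm{Pois}(nT)$ steps of the sequential chain. In a \emph{Metropolis chain}, node $v$ proposes a random spin and accepts it with a probability given by a local filter. For proper colorings, for example, it proposes a uniform color and accepts unless a neighbor has that color.

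We write $P_v$ for the transition matrix on $\Omega$ of one update at $v$. The dynamics is \emph{reversible} with respect to $\mu$ if
\[
\mu(x)P_v(x,y)=\mu(y)P_v(y,x)\qquad\text{for all }v\in V\text{ and }x,y\in\Omega .
\]
The Metropolis--Hastings and heat-bath chains of every graphical model have this property.

Now let $G$ be a communication network. Early distributed samplers either forbade adjacent updates or replaced the chain by a parallel one~\cite{FSY17,FG18}. Feng, Hayes and Yin~\cite{FHY21} showed that the Metropolis chain itself can be simulated up to time $T$ in $O(T+\log n)$ rounds, whether or not it mixes, if its filters satisfy a Lipschitz condition. Liu and Yin~\cite{LY22} extended this to all single-site dynamics whose influence matrix has bounded norm, and Chen, Liu, Yin and Zhang~\cite{CLYZ25} gave a criterion that involves only typical configurations.

All of these simulations fix the clocks and coins of the chain and then compute what they determine. With the coins fixed, a spin at time $T$ may depend on spins at distance of order $T$, so a linear speedup looks like the natural limit. However, a simulation only has to reproduce the \emph{law} of the chain. This leaves a basic question open: how many rounds does faithful simulation really need? We answer it for reversible chains.

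\subsection{Our results}

We work in the \LOCAL{} model. The initial configuration is drawn from a distribution $\nu$, and each node receives its own spin and outputs its own trajectory on $[0,T]$. The \emph{error} is the total variation distance between the joint output and $(Y_t)_{t\in[0,T]}$. Details are in Section~\ref{sec:model}. Throughout, $n,q\ge2$, $T>0$, $0<\varepsilon<1/2$, and $\tO(\cdot)$ hides a fixed power of
\[
L=\ln\big(nq(T+2)/\varepsilon\big).
\]

\paragraph{Uniform proper $q$-coloring.} We begin with a special case.

\begin{theorem}\label{thm:color}
Let $G$ be $q$-colorable with maximum degree $\Delta$, where $q\ge\alpha\Delta$ for a constant $\alpha>0$. Let $\mu$ be uniform over the proper $q$-colorings, and let $\nu\le n^{O(1)}\mu$. The Metropolis chain for colorings started from $\nu$ can be simulated up to time $T$ with error $\varepsilon$ in $\tO(\sqrt T+1)$ rounds.
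\end{theorem}

Thus $N\ge n$ steps cost about $\sqrt{N/n}$ rounds instead of $N/n$. The chain does not have to be irreducible.

\paragraph{General reversible dynamics.} We use the condition of Liu and Yin~\cite{LY22}.

\begin{condition}\label{cond}
For $u\ne v$, let $\rho_{uv}$ be the maximum of $\TV(P_v^x,P_v^y)$ over all $x,y\in\Omega$ that differ only at $u$, and let $\rho_{vv}=0$. For some $p\in[1,\infty]$, the $\ell_p$ operator norm of $\rho$ is at most $C$, where $C\ge1$.
\end{condition}

The Lipschitz condition of~\cite{FHY21} with constant $C$ gives $\rho_{uv}\le C/\Delta$ on every edge, so it implies Condition~\ref{cond}. We do not treat $C$ as a constant. In particular, \emph{every} single-site dynamics satisfies Condition~\ref{cond} with $C=\max\{\Delta,1\}$.

Let $\KL{\nu}{\mu}=\sum_x\nu(x)\ln(\nu(x)/\mu(x))$ denote relative entropy.

\begin{theorem}[main theorem]\label{thm:main}
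Consider a single-site dynamics that is reversible with respect to $\mu$, satisfies Condition~\ref{cond}, and starts from $\nu$. It can be simulated up to time $T$ with error $\varepsilon$:
\begin{enumerate}
\item in $\tO\big(\min\{CT,\sqrt{CT(1+F/\varepsilon^2)}\}+1\big)$ rounds, if $\KL{\nu}{\mu}\le F$;
\item in $O\big((L+\ln M)^5(\sqrt{CT}+1)\big)$ rounds, if $\nu\le M\mu$.
\end{enumerate}
The algorithm is given $F$ or $M$, but neither $\mu$ nor $\nu$.
\end{theorem}

The theorem also controls individual initial configurations.

\begin{corollary}\label{cor:points}
Run the algorithm of the first part with parameters $F$ and $\varepsilon$. The set of initial configurations from which its error exceeds $\varepsilon$ has $\mu$-measure less than $\mathrm e^{-F}$.
\end{corollary}

For constant error, Theorem~\ref{thm:main} is tight up to the logarithmic factors.

\begin{theorem}[lower bound]\label{thm:lower}
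There is a constant $c>0$ with the following property. Let $C\ge3$, $CT\ge1/c$ and $F\ge0$. There are a reversible Metropolis chain with $q=2$ on at most $C^2T$ nodes that satisfies Condition~\ref{cond}, and a distribution $\nu$ with $\KL{\nu}{\mu}\le F$, such that every simulation with error less than $1/40$ takes at least
\[
c\cdot\min\left\{CT,\ \sqrt{CT(1+F)}\right\}
\]
rounds.
\end{theorem}

So the round complexity is of order $\sqrt{CT}$ at equilibrium and grows like the square root of the initial relative entropy. It reaches the bound of~\cite{FHY21,LY22} when $F$ is of order $CT$. Here are two further examples, with the Metropolis chains used in~\cite{FHY21}.
\begin{itemize}
\item \textbf{Hardcore model.} At fugacity $\lambda$ we have $\rho_{uv}\le\lambda/(1+\lambda)$. From a start with $\nu\le n^{O(1)}\mu$, we need $\tO(\sqrt T+1)$ rounds if $\lambda=O(1/\Delta)$, and $\tO(\sqrt{\Delta T}+1)$ rounds at any fugacity.
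\item \textbf{Ising models and spin glasses.} For couplings $J_{uv}$ of arbitrary signs we can take $C=\max\{1,2\max_v\sum_u|J_{uv}|\}$. The start may be $\mu$ conditioned on any event of probability at least $\mathrm e^{-F}$, such as one phase of a low-temperature model.
\end{itemize}

\begin{remark}\label{rem:price}
The algorithm of~\cite{FHY21} is exact, sends short messages, and computes efficiently for the usual models. Ours has a small error, sends messages of polynomial length, and uses unrestricted local computation. Section~\ref{sec:price} shows that the error and the long messages are both necessary for a speedup of this kind, even at equilibrium. We do not know whether the local computation can be made efficient, nor the best dependence on $\varepsilon$ when $F$ is large.
\end{remark}

\paragraph{A diffusive light cone.} The algorithm rests on a fact about the dynamics itself. To \emph{freeze} a node is to ignore its clock.

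\begin{theorem}\label{thm:cone}
Consider a dynamics as in Theorem~\ref{thm:main} with $\KL{\nu}{\mu}\le F$. There is a radius
\[
r=O\left(L^2\sqrt{CT(1+F/\varepsilon^2)}+L^3(1+F/\varepsilon^2)\right)
\]
such that the following holds for every $A\subseteq V$. Freezing any set of nodes at distance at least $r$ from $A$ changes the joint law of $Y_0$ and $(Y_t(A))_{t\in[0,T]}$ by at most $\varepsilon$ in total variation.
\end{theorem}

For example, on a $d$-dimensional grid at equilibrium, the trajectory of a node can be sampled by running the chain on $\tO(\sqrt T+1)^d$ nodes instead of order $T^d$.

Diffusive estimates for reversible processes have a long history. They include the Carne--Varopoulos bound for random walks~\cite{Car85,Var85} and the bound of Gosset and Huang~\cite{GH16} on the correlation length of frustration-free systems. These are $L^2$ estimates, and converting such an estimate to total variation on a region $A$ costs a factor exponential in $|A|$. The closest precursors of our proof are the entropy arguments of Holley and Stroock~\cite{HS77} and Fritz~\cite{Fri90}, which bound the entropy flux across a boundary in terms of dissipation. They compare a law at one time with equilibrium. Theorem~\ref{thm:cone} compares two laws of trajectories conditioned on the entire initial configuration, and its radius does not depend on the volume or surface of $A$.

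\section{Model of Computation}\label{sec:model}

In the \LOCAL{} model the nodes of $G$ have distinct identifiers and private randomness. Computation proceeds in synchronous rounds. In a round, a node may exchange arbitrary messages with its neighbors and compute arbitrarily. After $R$ rounds its state therefore depends only on the inputs and randomness within distance $R$. By Awerbuch's synchronizer~\cite{Awe85}, our upper bounds also hold for time units in the asynchronous model of~\cite{FHY21}, without the limit on message length.

Node $v$ is given its update rule, its initial spin $Y_0(v)$, and the parameters $n,q,C,T,F,\varepsilon$. It outputs a trajectory $(\widehat Y_t(v))_{t\in[0,T]}$ with $\widehat Y_0(v)=Y_0(v)$. Let $\mathrm{err}(x)$ be the total variation distance between $(\widehat Y_t)_{t\in[0,T]}$ and $(Y_t)_{t\in[0,T]}$ when $Y_0=x$. A trajectory includes its starting point, so the error from $\nu$ equals
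\begin{equation}\label{eq:err}
\sum_x\nu(x)\,\mathrm{err}(x).
\end{equation}
The entries of $\rho$ are at most $1$, so in the upper bounds we may assume $C\le n$.

\section{Technique Overview: \emph{Slow Down a Moving Window}}

This section is informal. The proofs are in Sections~\ref{sec:algorithm}--\ref{sec:lower}.

Our algorithm does not advance in time. It starts with every node frozen, so that all trajectories are constant, and it unfreezes the nodes in $O(L)$ stages. Each stage handles a family of well-separated clusters of small diameter.

Given $Y_0$, the trajectories of the nodes form a graphical model, with one factor for each neighborhood. By the light cone, unfreezing the clusters barely changes the law of the trajectories at distance $r$ or more from them. We keep those trajectories, and resample the others from their conditional law under the new dynamics. That conditional law is local, so a stage takes $\tO(r)$ rounds.

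This way of patching local pieces is borrowed from Brand\~ao and Kastoryano~\cite{BK19}, who used it to prepare Gibbs states. Scheduling by a network decomposition follows~\cite{GKM17,FY18}. The new work is in the light cone.

To prove the light cone we construct a \emph{predictor}: a guess for the law of the future trajectory of $A$, given the current configuration. It is built backward in time. Near $A$ it follows the true dynamics. In a thin window of nodes around that region, it follows the dynamics slowed down to a rate $a\ll1$. Beyond the window it ignores the dynamics. Two facts about the predictor drive the proof.
\begin{itemize}
\item Dependence on the spins crosses the window at speed only $O(Ca)$. If the window moves away from $A$ at this speed, the predictor stays almost independent of the spins beyond it. The window travels a distance $O(CaT)$ in total.
\item The slowdown costs accuracy. In relative entropy, the cost is $\tO(1/a)$ times the sum of two quantities. One is the information that updates in the window carry about the trajectory of $A$. The other is the decrease in relative entropy from $\mu$ caused by these updates.
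\end{itemize}
Averaging over $k$ disjoint positions of the window divides the cost by $k$. With $k\approx(1+F)/a$, we find that the information carried by updates falls by a constant factor, up to a small additive term, across a shell of thickness about $(1+F)/a+CaT$. The best choice of $a$ makes this $\sqrt{CT(1+F)}$. After logarithmically many shells, little information is left. The predictor is then accurate, and it never used the update rules of distant nodes.

In the window the predictor takes a \emph{power mean} with a small exponent instead of an ordinary average. This choice is needed for both facts. It controls ratios of predicted probabilities even for exponentially unlikely trajectories, and it produces a quadratic gain that absorbs the flux of entropy through the window.

\section{Distributed Simulation of Continuous-Time Chains}\label{sec:algorithm}

Fix an accuracy $0<\delta<1/2$, to be chosen below, and put
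\begin{equation}\label{eq:param}
Q=\frac{nq(T+2)}{\delta},\qquad \ell=\ln Q,\qquad B=1+\frac F{\delta^2},\qquad m=\lceil Q^8\rceil,\qquad h=\frac Tm,\qquad N=nm .
\end{equation}
We will use the bounds $Q\ge8/\delta\ge16$, $\max\{n,q\}\le Q/8$, $nT\le Q/4$ and $N\le Q^9/4$.

\subsection{The scan chain}

We first discretize time. Order the nodes by their identifiers.

\begin{definition}[\textbf{scan chain}]
Let $U\subseteq V$. The \emph{$U$-scan chain} $(Z_i)_{0\le i\le N}$ starts from $Z_0\sim\nu$ and makes $m$ sweeps through $V$ in order. Let $v_i$ be the node visited in step $i$. This step applies $P_{v_i}$ with probability $h$ if $v_i\in U$, and does nothing otherwise.
\end{definition}

The \emph{history} of $v$ is $\omega_v=(\omega_v(t))_{0\le t\le m}$, where $\omega_v(t)=Z_{nt}(v)$. Let $x^{t,v}$ be the configuration that $v$ sees in sweep $t$. It has $x^{t,v}(u)=\omega_u(t)$ for $u<v$ and $x^{t,v}(u)=\omega_u(t-1)$ for $u\ge v$. The joint law of the histories is
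\begin{equation}\label{eq:factor}
\begin{split}
\pi_U(\omega)&=\nu(\omega(0))\prod_{v\in V}W_v^U(\omega),\\
W_v^U(\omega)&=\prod_{t=1}^m\Big((1-h_v)\,\mathbf 1[\omega_v(t)=\omega_v(t-1)]+h_v\,P_v^{x^{t,v}}(\omega_v(t))\Big),
\end{split}
\end{equation}
where $h_v=h\cdot\mathbf 1[v\in U]$. The factor $W_v^U$ depends only on the histories in $N_v^+$.

To \emph{interpolate} a history, place each change from $\omega_v(t-1)$ to $\omega_v(t)$ at an independent uniform time in $((t-1)h,th)$.

\begin{proposition}\label{prop:discrete}
The interpolated $U$-scan chain is within total variation distance $\delta$ of the continuous-time chain on $[0,T]$ with $V\setminus U$ frozen.
\end{proposition}
\begin{proof}
Let frozen nodes also attempt updates, with no effect. Consider one interval of length $h$. In both processes, no node attempts an update with probability at least $1-nh$. In both, for each $v$, there is exactly one attempt and it is at $v$ with probability at least $h(1-nh)$, and its time is then uniform. So the processes can be coupled over this interval except with probability $1-(1-nh)(1+nh)=n^2h^2$. Over all intervals the coupling fails with probability at most $mn^2h^2=(nT)^2/m\le\delta$.
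\end{proof}

\subsection{The main algorithm}

We use the following decomposition.

\begin{proposition}[Linial and Saks~\cite{LS93}]\label{prop:LS}
There is a \LOCAL{} algorithm that runs on any $n$-node graph for $S=O(\log(n/\varepsilon))$ phases of $O(\log n)$ rounds, and achieves the following with probability at least $1-\varepsilon/4$. It partitions the nodes into classes $V_1,\dots,V_S$, and each class into clusters. Distinct clusters of one class are non-adjacent, and any two nodes of a cluster are at distance $O(\log n)$ in the graph.
\end{proposition}

Each phase of~\cite{LS93} clusters every remaining node with constant probability, which gives this form of the failure bound. The number $S$ depends only on $n$ and $\varepsilon$.

Set $\delta=\varepsilon/(4S)$, and let $r$ be the radius in Lemma~\ref{lem:cone} below. Let $G^{2r+2}$ be the graph that joins distinct nodes at distance at most $2r+2$. The notation $\dist$ always refers to $G$.

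\begin{algorithm}[h]
decompose $G^{2r+2}$ into classes $V_1,\dots,V_S$ by Proposition~\ref{prop:LS}, and let $U_s=V_1\cup\dots\cup V_s$\;
every node $v$ sets $\omega_v(t)\gets Y_0(v)$ for $0\le t\le m$\;
\For{$s=1$ to $S$}{
\ForEach{cluster $\mathcal C$ of $V_s$, in parallel}{
collect at one node of $\mathcal C$ the edges, identifiers, rules, classes and histories of all nodes within distance $r+1$ of $\mathcal C$\;
jointly resample all $\omega_u(t)$ with $\dist(u,\mathcal C)<r$ and $t\ge1$, with probability proportional to $\prod_{v:\dist(v,\mathcal C)\le r}W_v^{U_s}(\omega)$; if all weights vanish, change nothing\label{line:resample}\;
send the new histories back to their nodes\;
}}
every node outputs its interpolated history\;
\caption{the main algorithm}\label{alg:main}
\end{algorithm}

\section{Analysis of the Algorithm}

\begin{theorem}[main theorem, revisited]\label{thm:revisit}
Suppose that the dynamics is reversible with respect to $\mu$, satisfies Condition~\ref{cond}, and has $\KL{\nu}{\mu}\le F$.
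\begin{enumerate}
\item (correctness) Algorithm~\ref{alg:main} has error at most $\varepsilon$.
\item (time complexity) It takes $O\big(L^2(\ell^2\sqrt{CTB}+\ell^3B)\big)$ rounds.
\end{enumerate}
\end{theorem}

For short times, or far from equilibrium, we use the existing algorithm instead.

\begin{proposition}[{Liu and Yin~\cite[Lemmas 3.2 and 3.4, Theorem 3.5]{LY22}}]\label{prop:LY}
Under Condition~\ref{cond}, the dynamics can be simulated up to time $T$ with error $\varepsilon$, from any initial configuration, in $O(CT+\log(n/\varepsilon))$ rounds.
\end{proposition}

Their algorithm computes every transition of the chain and uses one round per iteration. Their influence matrix includes the diagonal, which adds at most $1$ to its norm.

\begin{proof}[Proof of Theorem~\ref{thm:main}, Theorem~\ref{thm:color} and Corollary~\ref{cor:points}]
Since $S=O(L)$, we have $\ell=O(L)$ and $B=O(L^2(1+F/\varepsilon^2))$. If $\ell^2B\le CT$, then $\ell^3B\le\ell^2\sqrt{CTB}$, and we use Algorithm~\ref{alg:main}. Otherwise $CT\le\ell\sqrt{CTB}$, and we use Proposition~\ref{prop:LY}. In both cases the number of rounds is
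\[
O\left(L^5\sqrt{CT(1+F/\varepsilon^2)}+L\right).
\]
We may also use Proposition~\ref{prop:LY} whenever it is faster. This proves the first part.

For the second part, run the same algorithm with $F=0$ and error $\varepsilon/M$. Its error from $\mu$ is at most $\varepsilon/M$, so by~\eqref{eq:err} its error from $\nu$ is at most $\varepsilon$. Theorem~\ref{thm:color} follows because the coloring chain has $\rho_{uv}\le2/q$.

Finally, suppose that $\{x:\mathrm{err}(x)>\varepsilon\}$ has $\mu$-measure at least $\mathrm e^{-F}$. Conditioning $\mu$ on this set gives a distribution with relative entropy at most $F$. By~\eqref{eq:err} its error exceeds $\varepsilon$, which contradicts the first part.
\end{proof}

\subsection{Proof of correctness}

The key lemma is the light cone for scan chains. It is proved in Section~\ref{sec:window}.

\begin{lemma}\label{lem:cone}
Make the assumptions of Theorem~\ref{thm:revisit}, and define the parameters by~\eqref{eq:param} for any $0<\delta<1/2$. There is an integer $r=O(\ell^2\sqrt{CTB}+\ell^3B)$, determined by these parameters and $C$, with the following property. Let $A,U,U'\subseteq V$, where every node of the symmetric difference of $U$ and $U'$ is at distance at least $r$ from $A$. Then the laws of
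\[
\big(Z_0,\ (Z_i(A))_{0\le i\le N}\big)
\]
under the $U$-scan chain and the $U'$-scan chain are within total variation distance $\delta$.
\end{lemma}

Theorem~\ref{thm:cone} follows by taking $\delta=\varepsilon/3$ and applying Proposition~\ref{prop:discrete} twice.

We now prove the first part of Theorem~\ref{thm:revisit}. The decomposition is independent of $Y_0$ and of the resampling. Condition on it and assume that it succeeded. Put $U_0=\emptyset$. The initial histories have law $\pi_{U_0}$.

Consider stage $s$, and let $A=\{u:\dist(u,V_s)\ge r\}$. The stage keeps $(\omega(0),\omega_A)$ and resamples everything else. Every factor in~\eqref{eq:factor} that involves a variable resampled for $\mathcal C$ appears in Line~\ref{line:resample}. These factors read only nodes within distance $r+1$ of $\mathcal C$, and these neighborhoods are disjoint for distinct clusters. Hence, whenever the kept data have positive probability under $\pi_{U_s}$, the stage samples exactly from $\pi_{U_s}$ conditioned on them.

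Suppose that the histories have law $\pi_{U_{s-1}}$ before the stage. By Lemma~\ref{lem:cone}, we can couple them with a sample of $\pi_{U_s}$ so that the kept data agree with probability at least $1-\delta$. On this event the resampled variables can be coupled to agree too. So the stage maps $\pi_{U_{s-1}}$ to within distance $\delta$ of $\pi_{U_s}$.

A Markov kernel cannot increase total variation distance. By induction, the final histories are within distance $S\delta=\varepsilon/4$ of $\pi_V$. Interpolation adds at most $\delta\le\varepsilon/4$ by Proposition~\ref{prop:discrete}, and failure of the decomposition adds at most $\varepsilon/4$. The total error is less than $\varepsilon$.

\subsection{Analysis of running time}

One round on $G^{2r+2}$ takes $O(r)$ rounds on $G$, so the decomposition takes $O(rS\log n)$ rounds. Any two nodes within distance $r+1$ of a cluster are at distance $O(r\log n)$ from each other. Each of the $S$ stages therefore takes $O(r\log n)$ rounds. The total is $O(rL^2)$, which proves the second part of Theorem~\ref{thm:revisit}.

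\section{The Moving Window}\label{sec:window}

It remains to prove Lemma~\ref{lem:cone}. In addition to~\eqref{eq:param}, we use the following parameters:
\begin{equation}\label{eq:param2}
\begin{gathered}
\eta=Q^{-17},\qquad K=18\ell,\qquad w=20\ell,\qquad a=\min\Big\{1,\ \ell\sqrt{B/(CT)}\Big\},\qquad \gamma=22Ca,\\
k=\lceil136KB/a\rceil,\qquad \Lambda=kw+\gamma T,\qquad r=\big\lceil(\lceil6\ell\rceil+1)\Lambda\big\rceil .
\end{gathered}
\end{equation}
The window will have width $w$, rate $a$ and speed $\gamma$. We have $\Lambda=O(\ell^2B/a+CaT)=O(\ell\sqrt{CTB}+\ell^2B)$, so $r$ has the claimed size.

Fix $A$, and let $d(v)=\min\{\dist(v,A),r\}$. For now, consider a single scan chain. When discussing step $i$, we write $v=v_i$, and we write $P=P_v$ if $v\in U$ and $P=I$ otherwise. Put
\[
P^{[t]}=(1-t)I+tP,
\]
so that step $i$ has transition matrix $P^{[h]}$.

\paragraph{Information and dissipation.}
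Let $O_i=(Z_j(A))_{i\le j\le N}$ be the future of $A$, and let $f_i(x,o)$ be the probability that $O_i=o$ when the chain is started from $Z_i=x$. Let $\nu_i$ be the law of $Z_i$. With $H$ denoting Shannon entropy, define
\[
\iota_i=H(O_i\mid Z_{i-1})-H(O_i\mid Z_i),\qquad \sigma_i=\KL{\nu_{i-1}}{\mu}-\KL{\nu_i}{\mu}.
\]
Thus $\iota_i$ is the information that the outcome of step $i$ carries about the future of $A$, and $\sigma_i$ is the relative entropy dissipated by this step. Both are nonnegative by data processing.

Since $H(O_i\mid Z_{i-1})=H(O_{i-1}\mid Z_{i-1})$, both sequences telescope. Given $Z_0$, the variable $O_0$ takes at most $q^N$ values. Hence
\begin{equation}\label{eq:totals}
\sum_{i=1}^N\iota_i=H(O_0\mid Z_0)\le N\ln q,\qquad \sum_{i=1}^N\sigma_i\le F .
\end{equation}

\paragraph{The predictor.}
Number the sweeps backward in time, so that step $i$ belongs to sweep $j=\lfloor(N-i)/n\rfloor\in\{0,\dots,m-1\}$. For an \emph{offset} $b\ge0$, put $b_j=b+\gamma hj$. Step $i$ is
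\[
\text{\emph{inner} if }d(v_i)<b_j,\qquad \text{\emph{slow} if }b_j\le d(v_i)<b_j+w,\qquad \text{\emph{outer} if }d(v_i)\ge b_j+w .
\]
Let $\mathcal N$ be the Markov operator that replaces each spin, independently with probability $\eta$, by a uniform one. All operators below act on the variable $x$, with the observation $o$ held fixed. For $z\in[q]^A$, let $\mathbf 1_z$ be the indicator of $x(A)=z$.

\begin{definition}[\textbf{predictor with offset $b$}]\label{def:pred}
Let $g_N(\cdot,z)=\mathcal N\mathbf 1_z$. For $i=N,\dots,1$, let
\[
\widetilde g_i=\begin{cases}
P^{[h]}g_i&\text{if step $i$ is inner},\\[2pt]
\big(P^{[ah]}(g_i^{1/K})\big)^K&\text{if step $i$ is slow},\\[2pt]
g_i&\text{if step $i$ is outer},
\end{cases}
\qquad\quad
g_{i-1}\big(\cdot,(z,o)\big)=\mathcal N\big(\mathbf 1_z\,\widetilde g_i(\cdot,o)\big).
\]
The \emph{regret} of the predictor is $R^b=\E\ln\big(f_0(Z_0,O_0)/g_0(Z_0,O_0)\big)$.
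\end{definition}

Every $g_i$ is strictly positive. In a slow step, $\widetilde g_i\le P^{[ah]}g_i$ by Jensen's inequality. By induction, $\sum_og_i(x,o)\le1$ for all $i$ and $x$. Assign the missing mass of $g_0(x,\cdot)$ to a dummy observation. Then $R^b$ is the relative entropy of $\nu(x)f_0(x,o)$ with respect to $\nu(x)g_0(x,o)$. In particular, $R^b\ge0$.

\begin{lemma}\label{lem:regret}
For every offset $b\ge0$,
\[
R^b+\sum_{i\text{ outer}}\iota_i\ \le\ \frac{17K}{a}\sum_{i\text{ slow}}(\iota_i+\sigma_i)+Q^{-3}.
\]
\end{lemma}

We first deduce the light cone, and then prove this lemma.

\subsection{Proof of Lemma~\ref{lem:cone}}

Mark the quantities of the $U'$-scan chain with a prime. For $z\ge0$, let
\[
\mathcal I(z)=\sum_{i:\,d(v_i)\ge z}(\iota_i+\iota_i').
\]
Apply Lemma~\ref{lem:regret} to both chains with the $k$ offsets $z,z+w,\dots,z+(k-1)w$. A step is slow for at most one of these offsets, and only if $d(v_i)\ge z$. A step with $d(v_i)\ge z+\Lambda$ is outer for all of them.

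Let $\overline R(z)\ge0$ be the average of $R^b+R'^{\,b}$ over these offsets. We have $17K/(ak)\le1/(8B)$ and $F/B\le\delta^2$. Averaging and using~\eqref{eq:totals}, we get
\begin{equation}\label{eq:shell}
\overline R(z)+\mathcal I(z+\Lambda)\ \le\ \frac{\mathcal I(z)+2F}{8B}+2Q^{-3}\ \le\ \frac{\mathcal I(z)}8+\frac{\delta^2}2 .
\end{equation}
Also $\mathcal I(0)\le2N\ln q\le Q^{10}$. Let $t=\lceil6\ell\rceil$, so that $8^{-t}\le Q^{-12}$. Iterating~\eqref{eq:shell} gives
\[
\mathcal I(t\Lambda)\le Q^{-2}+\tfrac47\delta^2\le\delta^2 .
\]
Applying~\eqref{eq:shell} once more, with $z=t\Lambda$, we find an offset $b$ such that
\[
R^b+R'^{\,b}\le\delta^2\qquad\text{and}\qquad b+\gamma T+w\le(t+1)\Lambda\le r .
\]

For this offset, every step at a node with $d(v)=r$ is outer. Definition~\ref{def:pred} does not use the transition matrices of outer steps, and the two chains agree at all other nodes. So they have the \emph{same} predictor $g_0$. By Pinsker's inequality and the triangle inequality, the two laws of $(Z_0,O_0)$ are at total variation distance at most
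\[
\sqrt{R^b/2}+\sqrt{R'^{\,b}/2}\le\sqrt{R^b+R'^{\,b}}\le\delta .
\]
This proves Lemma~\ref{lem:cone}, assuming Lemma~\ref{lem:regret}.

\subsection{Analysis of the sensitivity}

For a nonnegative function $g(x,o)$, let $\lip_u(g)$ be the least $\kappa\ge0$ such that $g(x,o)\le\mathrm e^\kappa g(y,o)$ for all $o$ and all $x,y$ that differ only at $u$. It is $\infty$ if there is no such $\kappa$.

\begin{claim}\label{claim:lip}
We have $\lip_u(g_i)\le K$ for all $u$ and $i$. If step $i$ is outer, then $\lip_{v_i}(g_i)\le\eta$.
\end{claim}
\begin{proof}
We first examine each operation in Definition~\ref{def:pred}. Call a set of $q$ configurations that agree outside $u$ a \emph{$u$-fiber}. Two kinds of averaging cannot increase $\lip_u$. The first is averaging within $u$-fibers, because the new values lie between the old extremes on the fiber. The second is averaging over another coordinate with weights that do not depend on $x(u)$.

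The operator $\mathcal N$ is a product of commuting one-coordinate averages of these two kinds, so it increases no $\lip_u$. Its factor at $u$ leaves every value at least $\eta/q$ times the maximum on the $u$-fiber. Hence $\lip_u(g_i)\le\ln(q/\eta)\le K$, which is the first assertion.

Multiplication by $\mathbf 1_z$ does not increase $\lip_u$ for $u\notin A$. An inner step at $v$ does not increase $\lip_u$ for $u\notin N_v^+$. For a slow step at $v$, we claim that
\begin{equation}\label{eq:lipstep}
\lip_u(\widetilde g_i)\le\lip_u(g_i)+2ah\,\rho_{uv}\lip_v(g_i)\qquad\text{for all }u .
\end{equation}
This is clear if $P=I$. It is also clear if $u=v$, since a power mean lies between the extremes. Otherwise fix $o$, and let $\psi=g_i(\cdot,o)^{1/K}$. Let $x,y$ differ only at $u$, and let $y^c$ be $y$ with the spin of $v$ set to $c$. Then
\begin{align*}
\mathrm e^{-\lip_u(g_i)/K}\,P^{[ah]}\psi(x)
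&\le(1-ah)\psi(y)+ah\sum_cP_v^x(c)\,\psi(y^c)\\
&\le P^{[ah]}\psi(y)+ah\rho_{uv}\Big(\max_c\psi(y^c)-\min_c\psi(y^c)\Big)\\
&\le P^{[ah]}\psi(y)\Big(1+ah\rho_{uv}\big(\mathrm e^{\lip_v(g_i)/K}-1\big)\Big).
\end{align*}
The last line uses $P^{[ah]}\psi(y)\ge\min_c\psi(y^c)$. Now $\lip_v(g_i)/K\le1$, and $\mathrm e^t-1\le2t$ on $[0,1]$. Taking $K$-th powers gives~\eqref{eq:lipstep}.

Next we choose weights. Let $\xi=\sum_{t\ge0}(\rho/(2C))^t\mathbf 1\in\mathbb R^V$. By Condition~\ref{cond}, $\|\xi\|_p\le2\|\mathbf 1\|_p\le2n$. So $1\le\xi_u\le2n$ for all $u$, and $\rho\xi\le2C\xi$ entrywise. Put
\[
\kappa_u^j=K\,\xi_u\,\mathrm e^{b_j+1-d(u)} .
\]
The entry $\rho_{uv}$ vanishes unless $u$ and $v$ are adjacent, in which case $|d(u)-d(v)|\le1$. Therefore
\begin{equation}\label{eq:weights}
\sum_v\rho_{uv}\kappa_v^j\le2\mathrm eC\,\kappa_u^j .
\end{equation}

We show by induction, in the order of the construction, that $\lip_u\le\kappa_u^j$ when sweep $j$ begins and $\lip_u\le(1+\gamma h)\kappa_u^j$ throughout that sweep. Note that $\gamma h\le22nT/m\le1$. The base case holds because $g_N$ depends only on $x(A)$, and $\kappa_u^0\ge K$ for $u\in A$.

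Consider sweep $j$. If $d(u)<b_j+1$, then $\lip_u\le K\le\kappa_u^j$ at all times. Otherwise $u\notin A$, and $u\notin N_v^+$ for every inner step at a node $v$ in this sweep. So only slow steps can increase $\lip_u$. Each node $v$ is visited once in the sweep, and at that moment $\lip_v\le2\kappa_v^j$ by induction. By~\eqref{eq:lipstep} and~\eqref{eq:weights}, the total increase is at most
\[
4ah\sum_v\rho_{uv}\kappa_v^j\le8\mathrm e\,Cah\,\kappa_u^j\le\gamma h\,\kappa_u^j .
\]
Since $(1+\gamma h)\kappa_u^j\le\kappa_u^{j+1}$, the induction is complete.

Finally, an outer step has $d(v_i)\ge b_j+w$. Hence $\lip_{v_i}(g_i)\le2\kappa_{v_i}^j\le4\mathrm e\,nK\,Q^{-20}\le\eta$, where we used $4\mathrm enK\le25Q\ell\le Q^3$.
\end{proof}

\subsection{Analysis of the regret}

Define the intermediate regrets
\[
R_i=-H(O_i\mid Z_i)-\E\ln g_i(Z_i,O_i),\qquad
\widetilde R_i=-H(O_i\mid Z_{i-1})-\E\ln\widetilde g_i(Z_{i-1},O_i).
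\]
Then $R_0=R^b$.

\begin{claim}\label{claim:step}
For every step $i$,
\[
\widetilde R_i-R_i\le\begin{cases}
0&\text{if the step is inner},\\
(17K/a)(\iota_i+\sigma_i)+8Kh^2&\text{if it is slow},\\
-\iota_i+\eta&\text{if it is outer}.
\end{cases}
\]
\end{claim}

\begin{proof}[Proof of Lemma~\ref{lem:regret}]
Every nonnegative $\psi$ satisfies $\mathcal N\psi\ge(1-\eta)^n\psi\ge\mathrm e^{-2n\eta}\psi$. Hence $R_N\le2n\eta$ and $R_{i-1}\le\widetilde R_i+2n\eta$. Sum these bounds and Claim~\ref{claim:step} over all steps. Since $Nh^2=nT^2/m\le Q^{-6}$, the additive errors total at most
\[
2n\eta(N+1)+N\eta+8KNh^2\le Q^{-7}+144\,\ell\,Q^{-6}\le Q^{-3}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Claim~\ref{claim:step}]
Write $f=f_i$, $\varphi=\ln g_i$ and $\widetilde\varphi=\ln\widetilde g_i$. The triple $(Z_{i-1},Z_i,O_i)$ has law $\nu_{i-1}(x)P^{[h]}(x,y)f(y,o)$. In particular, given $Z_{i-1}=x$, the law of $O_i$ is $P^{[h]}f(x,\cdot)$.

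\medskip\noindent\textbf{Inner steps.} The log-sum inequality gives, for each $x$ and $o$,
\[
P^{[h]}f\cdot\ln\frac{P^{[h]}f}{P^{[h]}g_i}\le P^{[h]}\Big(f\ln\frac f{g_i}\Big).
\]
Summing over $o$ and averaging over $x\sim\nu_{i-1}$ yields $\widetilde R_i\le R_i$.

For the other two cases, define three probability measures on triples $(x,y,o)$:
\[
\alpha=\nu_{i-1}(x)P(x,y)f(x,o),\qquad
\beta=\nu_{i-1}(x)P(x,y)f(y,o),\qquad
\alpha^*=\nu_{i-1}(y)P(y,x)f(y,o).
\]
So $\alpha^*$ is $\alpha$ with $x$ and $y$ exchanged. Let $\nabla=\varphi(y,o)-\varphi(x,o)$. By Claim~\ref{claim:lip}, $|\nabla|\le K$ on the supports of these measures. Sums without indices run over all triples. From the definitions,
\begin{equation}\label{eq:balance}
\widetilde R_i-R_i=-\iota_i+h\sum\beta\nabla-\E\big[(\widetilde\varphi-\varphi)(Z_{i-1},O_i)\big].
\end{equation}

\medskip\noindent\textbf{Outer steps.} Here $\widetilde\varphi=\varphi$, and $|\nabla|\le\eta$ by Claim~\ref{claim:lip}. So~\eqref{eq:balance} is at most $-\iota_i+\eta$.

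\medskip\noindent\textbf{Slow steps.} We first compute the gain from the power mean. By definition,
\[
(\widetilde\varphi-\varphi)(x,o)=K\ln(1+ah\tau),\qquad\text{where}\quad \tau=\sum_yP(x,y)\big(\mathrm e^{\nabla/K}-1\big)\in[-1,2].
\]
In particular $|\widetilde\varphi-\varphi|\le2Kh$. We use $\ln(1+t)\ge t-t^2$ for $t\ge-1/2$, and $\mathrm e^t-1\ge t+t^2/3$ for $|t|\le1$. These give
\[
(\widetilde\varphi-\varphi)(x,o)\ge ah\sum_yP(x,y)\Big(\nabla+\frac{\nabla^2}{3K}\Big)-4Kh^2 .
\]
The law of $(Z_{i-1},O_i)$ is within $\ell_1$ distance $2h$ of $\nu_{i-1}(x)f(x,o)$. Replacing the first by the second changes the expectation in~\eqref{eq:balance} by at most $4Kh^2$. Put $\Gamma=\sum\alpha\nabla^2$. Dropping the term $-\iota_i$, we obtain
\begin{equation}\label{eq:slow}
\widetilde R_i-R_i\le h\Big[\sum(\beta-\alpha)\nabla+(1-a)\sum\alpha\nabla-\frac{a\Gamma}{3K}\Big]+8Kh^2 .
\end{equation}

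Next we bound the two linear terms by Hellinger distances. Let
\[
\mathcal H_1=\sum\big(\sqrt\alpha-\sqrt\beta\big)^2,\qquad \mathcal H_2=\sum\big(\sqrt\beta-\sqrt{\alpha^*}\big)^2 .
\]
Write $\beta-\alpha=(\sqrt\beta-\sqrt\alpha)^2+2\sqrt\alpha(\sqrt\beta-\sqrt\alpha)$. By Cauchy--Schwarz,
\[
\sum(\beta-\alpha)\nabla\le K\mathcal H_1+2\sqrt{\mathcal H_1\Gamma}.
\]
Exchanging $x$ and $y$ changes the sign of $\nabla$, so $\sum\alpha^*\nabla=-\sum\alpha\nabla$ and $\sum\alpha^*\nabla^2=\Gamma$. Hence
\[
\sum\alpha\nabla=\frac12\sum(\alpha-\alpha^*)\nabla
\le\frac12\big\|\sqrt\alpha-\sqrt{\alpha^*}\big\|_2\,\big\|(\sqrt\alpha+\sqrt{\alpha^*})\nabla\big\|_2
\le\big(\sqrt{\mathcal H_1}+\sqrt{\mathcal H_2}\big)\sqrt\Gamma .
\]
Maximizing over $\Gamma$ shows that the bracket in~\eqref{eq:slow} is at most
\begin{equation}\label{eq:bracket}
K\mathcal H_1+\frac{3K}{4a}\big(3\sqrt{\mathcal H_1}+\sqrt{\mathcal H_2}\big)^2\le\frac{17K}{2a}(\mathcal H_1+\mathcal H_2).
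\end{equation}

It remains to show that $h\mathcal H_1\le2\iota_i$ and $h\mathcal H_2\le2\sigma_i$. For a nonnegative function $\psi$ on $\Omega$, let $\Ent_x(\psi)=\E[\psi\ln\psi]-\E\psi\ln\E\psi$, with expectations under $P^{[h]}(x,\cdot)$. Then
\begin{equation}\label{eq:ent}
\Ent_x(\psi)\ \ge\ \operatorname{Var}\big(\sqrt\psi\big)\ \ge\ \frac h2\sum_yP(x,y)\big(\sqrt{\psi(x)}-\sqrt{\psi(y)}\big)^2 .
\end{equation}
For the first inequality, normalize $\E\psi=1$. Jensen's inequality gives $\E[\psi\ln\psi]\ge-2\ln\E\sqrt\psi\ge1-(\E\sqrt\psi)^2$. For the second, write the variance as a sum over unordered pairs, keep the pairs that contain $x$, and use $P^{[h]}(x,x)\ge1/2$.

Applying~\eqref{eq:ent} to each $f(\cdot,o)$ gives
\[
\iota_i=\sum_x\nu_{i-1}(x)\sum_o\Ent_x\big(f(\cdot,o)\big)\ge\frac h2\,\mathcal H_1 .
\]
Now let $\psi=\nu_{i-1}/\mu$, with $\psi=0$ outside the support of $\mu$. By reversibility, $\nu_i$ has density $P^{[h]}\psi$ with respect to $\mu$, and $\mu P^{[h]}=\mu$. Therefore
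\begin{align*}
\sigma_i=\sum_x\mu(x)\Ent_x(\psi)
&\ge\frac h2\sum_{x,y}\mu(x)P(x,y)\big(\sqrt{\psi(x)}-\sqrt{\psi(y)}\big)^2\\
&=\frac h2\sum_{x,y}\Big(\sqrt{\nu_{i-1}(x)P(x,y)}-\sqrt{\nu_{i-1}(y)P(y,x)}\Big)^2=\frac h2\,\mathcal H_2 .
\end{align*}
Together with~\eqref{eq:slow} and~\eqref{eq:bracket}, this proves the claim.
\end{proof}

\begin{remark}
Bounding a probability current by the square root of the entropy production, as we did for $\sum\alpha\nabla$, is a familiar step. It appears in~\cite{HS77,Fri90} and in thermodynamic speed limits~\cite{SFS18}. The iteration~\eqref{eq:shell} is modeled on the use of Caccioppoli inequalities in regularity theory.
\end{remark}

\section{Lower Bounds}\label{sec:lower}

\subsection{Proof of Theorem~\ref{thm:lower}}

The example is a biased random walk, encoded in the parities of blocks of nodes so that it moves at rate $\Theta(C)$. Notation in this section is independent of~\eqref{eq:param} and~\eqref{eq:param2}.

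Let $s=\lfloor C/3\rfloor$, and let $k$ be the largest multiple of $4$ with
\[
k\le\min\Big\{sT/8,\ \sqrt{sT(1+F)}/4\Big\}.
\]
If $CT$ exceeds a large enough constant, then $k\ge4$ and $k=\Theta(\min\{CT,\sqrt{CT(1+F)}\})$. Put $\theta=F/k$.

\paragraph{The chain.}
Take blocks $1,\dots,k$ of $s$ nodes each. Join two nodes if their block numbers differ by at most one. Spins lie in $\{0,1\}$, proposals are uniform, and a block is \emph{odd} or \emph{even} according to the sum of its spins.

Nodes of block $1$ reject every flip. A node of block $j\ge2$ may flip only if block $j-1$ is odd, and block $j+1$ is even or does not exist. In that case it accepts with probability $1$ if block $j$ is even, and with probability $\mathrm e^{-\theta}$ if block $j$ is odd. There are $sk\le C^2T$ nodes. Since $\Delta\le C$, both Condition~\ref{cond} and the Lipschitz condition of~\cite{FHY21} hold.

A configuration has \emph{level} $j\in\{0,\dots,k\}$ if exactly the first $j$ blocks are odd. All levels have the same size. At level $0$ nothing moves. On $\{1,\dots,k\}$ the level is a birth-and-death chain, with rate $s/2$ upward and rate $\mathrm e^{-\theta}s/2$ downward.

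Let $\mu$ be uniform within each level. It gives mass $1/2$ to level $0$, and divides the other half among the levels $j\ge1$ in proportion to $\mathrm e^{\theta j}$. The chain is reversible with respect to $\mu$. Define $\nu$ in the same way, but with equal masses on the levels $j\ge1$. Then $\nu\le\mathrm e^{\theta k}\mu$, so $\KL{\nu}{\mu}\le F$.

\paragraph{The walk crosses the network.}
The mean time to go from level $j\ge1$ to level $j+1$ is
\[
\frac2s\sum_{t=0}^{j-1}\mathrm e^{-\theta t}\le\frac2s\min\Big\{k,\ 1+\frac1\theta\Big\}\le\frac2s\Big(1+\frac{2k}{1+F}\Big),
\]
where $1/0=\infty$. From any positive level, the mean time to reach level $k$ is thus at most $2k/s+4k^2/(s(1+F))\le T/2$. So level $k$ is reached by time $T$ with probability at least $1/2$.

From then on, the level stochastically dominates a stationary copy on $\{1,\dots,k\}$, which exceeds $k/2$ with probability at least $1/2$. Call block $k/2+1$ the \emph{middle block}. We have shown that, from any positive level, the middle block is odd at time $T$ with probability at least $1/4$.

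\paragraph{The middle block cannot tell.}
Let $\mathcal E_0$ be the event that the initial level is $0$, and $\mathcal E_1$ the event that it lies in $[1,k/4]$. Then $\nu(\mathcal E_0)=1/2$ and $\nu(\mathcal E_1)=1/8$.

In $k/4$ rounds, the nodes of the middle block see only blocks numbered above $k/4$. Given either event, these blocks are independent and uniform among even assignments. So an algorithm with at most $k/4$ rounds makes the middle block odd at time $T$ with the same probability $p$ given either event. The true probability is $0$ given $\mathcal E_0$ and at least $1/4$ given $\mathcal E_1$. The error is therefore at least
\[
\max\Big\{\frac p2,\ \frac18\Big(\frac14-p\Big)\Big\}\ge\frac1{40}.
\]
This proves Theorem~\ref{thm:lower}. The argument uses only the joint law of $(Y_0,Y_T)$. It applies even if all nodes know the whole model and share randomness.

\subsection{Exact simulation and short messages}\label{sec:price}

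We finish by justifying Remark~\ref{rem:price}.

\begin{proposition}
Each of the following holds for some reversible Metropolis chain started from $\nu=\mu$.
\begin{enumerate}
\item For $C,T$ as in Theorem~\ref{thm:lower}, the chain satisfies Condition~\ref{cond}, and any zero-error simulation in which nodes halt with irrevocable outputs takes $\Omega(CT)$ rounds with probability at least $1/8$.
\item Any simulation with a small enough constant error that uses $R$ rounds and messages of at most $b\ge1$ bits has $Rb=\Omega(T)$ as $T\to\infty$.
\end{enumerate}
\end{proposition}
\begin{proof}
For the first part, take the chain above with $F=CT$, so that $k=\Theta(CT)$, and start it from $\mu$. Both $\mathcal E_0$ and $\mathcal E_1$ have positive probability, and they still look the same to the middle block for $k/4$ rounds. Suppose that, given $\mathcal E_0$, this block halts within $k/4$ rounds with probability more than $3/4$. Having zero error, it must then output an even block at time $T$. It does the same given $\mathcal E_1$, where the true probability of an even block is at most $3/4$. This is a contradiction. Since $\mu(\mathcal E_0)=1/2$, the first part follows.

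For the second part, take the hardcore chain with fugacity $1$ on a single edge $\{u,v\}$. Let $J>0$ be the mutual information of the two spins under $\mu$. Choose a constant $\tau$ such that the time-$\tau$ transition probabilities between feasible states are at most $\mathrm e^{J/4}$ times the stationary probabilities.

Let $t=\lfloor T/\tau\rfloor$, and let $X_u$ and $X_v$ list the spins of $u$ and $v$ at times $\tau,2\tau,\dots,t\tau$. The law of $X_u$ is at most $\mathrm e^{tJ/4}$ times the product of its marginals. Hence $H(X_u)\ge t(H(\mu_u)-J/4)$, and likewise for $v$. Also $H(X_u,X_v)\le tH(\mu)$. So $X_u$ and $X_v$ have mutual information at least $tJ/2$.

By Fano's inequality, an error $\varepsilon$ changes each of these three entropies by at most $\varepsilon t\ln4+\ln2$. For a small constant $\varepsilon$, the two outputs therefore have mutual information $\Omega(T)$. They are independent given $Y_0$ and the transcript of all messages, whose joint entropy is $O(Rb+1)$. Hence $Rb=\Omega(T)$.
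\end{proof}

\end{document}
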